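\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathsf T}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomly Projected Gradient Descent on Riemannian Manifolds:\\
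Almost Sure Convergence beyond Morse--Bott Functions\\ and an Exact Criterion for the Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Riemannian gradient descent with constant step size in which each gradient is replaced by a random projection of it.
Malvetti, Arenz, Dirr and Schulte-Herbr\"uggen analyzed this method for Morse--Bott functions with compact sublevel sets.
We treat all $C^2$ functions with bounded Hessian.
If the projections do \emph{phase retrieval}, then from \emph{every} non-critical initial point, almost surely all accumulation points are second-order critical.
The saddles may be degenerate and may form an arbitrary set.
The condition is exact: every distribution violating it fails on an analytic Morse--Bott function on a flat torus.
This extends the earlier theorem for Haar-random directions and corrects it for discrete ones.
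Gradient inequalities at the second-order critical points give convergence to a single point and a global exponential rate.
For ground-state preparation we show that unitary $4$-designs always suffice, while $3$-designs can fail.
Sums of two random Pauli strings also suffice.
\end{abstract}

\section{Introduction}

Gradient methods on manifolds have been used for eigenvalue problems at least since the work of \citet{Brockett}; see also \citet{HM}.
Their main obstacle in such problems is the presence of saddle points.
Deterministic descent avoids strict saddles from \emph{almost every} initial point \citep{Lee,MB}, and \citet{Qiu} recently proved the same for a large class of stochastic recursions with vanishing step sizes.
Guarantees for \emph{every} initial point usually rest on noise that stays active at the saddle \citep{Pemantle} or on added perturbations \citep{CB}.

The distinction matters in quantum optimization, where one typically starts from a structured state such as a product state.
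There the full gradient on the unitary group is too expensive to implement.
It is therefore projected onto a fixed subspace \citep{WK}, a random direction \citep{Magann}, or a random subspace \citep{Pervez,Lai}.
The noise of a random projection is proportional to the gradient, so it vanishes at every saddle.

First-order convergence of such schemes was studied by \citet{GH}.
The main theorem of \citet[Thm.~3.17]{MADS} states that, for a smooth Morse--Bott function with compact sublevel sets, descent along random directions converges almost surely to a local minimum from every non-critical point.
Their directions are either Haar distributed or drawn from a finite family that still spans after any one direction is deleted.
The other results closest to ours concern randomized coordinate descent in $\R^N$, and both assume invertible Hessians at the strict saddles.
\citet{CLLu} cover every initial point other than these saddles, using random step sizes and a hypothesis on Oseledets subspaces.
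\citet{CLLi} cover constant step sizes and almost every initial point.

Here we remove all structural assumptions on the set of saddles, exclude strict saddles even as accumulation points, and determine which distributions of projections achieve this.
The answer is a condition from signal processing: the lengths of the projections of a vector must determine that vector up to sign.

Several of our tools are known.
Instability was derived from the monotonicity of a quadratic model by \citet{Lee} and \citet{CLLu}.
The role of invariant subspaces in the growth of random matrix products goes back to \citet{FK}.
Turning growth into a Lyapunov function by means of a small negative power follows \citet{BS} and \citet{EM}.
\citet{CE} used that technique for unstable minima of stochastic gradient descent, under a connectivity condition on the data.
We apply it to the \emph{gradient} of the iterates, which avoids any normal form for the critical set.

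\subsubsection*{Structure and Main Results}

Sec.~\ref{sec:basic} fixes terminology, and Sec.~\ref{sec:alg} describes the algorithm and proves the two main results:
\begin{enumerate}[(i)]
\item \emph{If the projections do phase retrieval, then from every non-critical point almost surely all accumulation points are second-order critical} (Thm.~\ref{thm:main}).
\item \emph{Every distribution that does not do phase retrieval fails on some Morse--Bott function} (Thm.~\ref{thm:converse}).
\end{enumerate}
In particular, the discrete case of the theorem of \citet{MADS} is false as stated (Rmk.~\ref{rmk:counter}).
We also find the exact condition for a prescribed Hessian (Prop.~\ref{prop:trap}).
It shows that in dimension $N$ the least number of directions for saddles of corank at most $m\le N-2$ is $N+m+1$ (Prop.~\ref{prop:count}).
Sec.~\ref{sec:rates} bounds escape times and proves a global exponential rate.
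Sec.~\ref{sec:quantum} applies the results to ground-state preparation.

\section{Critical Points and Random Projections}\label{sec:basic}

\subsection{Basic Concepts}

Throughout, $M$ is a connected complete Riemannian manifold of dimension $N\ge2$, and $B_r(z)$ is an open ball in $M$.
The function $f:M\to\R$ is $C^2$ and \emph{$\ell$-smooth}, meaning that $\|\Hess f\|\le\ell$ everywhere.
Hence $G:=\|\grad f\|$ is $\ell$-Lipschitz, and
\begin{equation}\label{eq:taylor}
f(\exp_x v)\le f(x)+\ip{\grad f(x)}{v}+\tfrac\ell2\|v\|^2 .
\end{equation}
A critical point is a \emph{strict saddle} if its Hessian has a negative eigenvalue, and \emph{second-order critical} otherwise.

\subsection{Gradient Inequalities}

We say that $f$ has the \emph{Kurdyka--\L{}ojasiewicz (K\L) property} at $z$ if, for $x$ in a neighborhood of $z$,
\[
\varphi'\big(f(x)-f(z)\big)\,G(x)\ge1\qquad\text{whenever }0<f(x)-f(z)<\delta .
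\]
Here $\delta>0$, and $\varphi$ is continuous and concave on $[0,\delta)$, with $\varphi(0)=0$ and a continuous positive derivative on $(0,\delta)$.
Real-analytic functions have this property everywhere \citep{Loja}, as do functions that are locally definable in an o-minimal structure \citep{Kurdyka}.
It also follows, with $\varphi(t)=2\sqrt{C_zt}$, from the inequality
\begin{equation}\label{eq:PL}
0\le f(x)-f(z)\le C_z\,G(x)^2\qquad\text{for $x$ near $z$}.
\end{equation}
A smooth function is \emph{Morse--Bott} if its critical set is a submanifold whose tangent spaces are the kernels of the Hessian.
Near a second-order critical point such a function is a constant plus a sum of squares of coordinates \citep{BH}, so \eqref{eq:PL} holds there.

\subsection{Phase Retrieval}

By a \emph{law} on a Euclidean space we mean a probability measure $\mu$ on the compact set of symmetric operators $P$ with $0\preceq P\preceq I$.
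Orthogonal projections are the main example, and their multiples model random step sizes.

\begin{definition}
A law $\mu$ \emph{does phase retrieval} if for all non-zero vectors $a,b$ there is $P\in\supp\mu$ with $\ip{a}{Pb}\neq0$.
Equivalently, for each $b\ne0$ the vectors $Pb$, $P\in\supp\mu$, span the space.
\end{definition}

By polarization, this says that the numbers $\ip{v}{Pv}$ determine $v$ up to sign \citep{Edidin,WX}.
For projections $P=uu^\top$ onto lines, it says that \emph{the directions $u$ are not contained in a union of two hyperplanes}.
This is the complement property of \citet{BCE}.
It holds for any $2N-1$ vectors of $\R^N$ in \emph{general position}, i.e.\ such that any $N$ of them are independent.

\section{Algorithm and Convergence}\label{sec:alg}

Fix a law $\mu_x$ on each tangent space $\T_xM$ and a step size $\eta>0$.
The algorithm is the Markov chain
\begin{equation}\label{eq:alg}
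x_{k+1}=\exp_{x_k}\big(-\eta P_k\grad f(x_k)\big),\qquad P_k\sim\mu_{x_k}\ \text{ given }\ \cF_k:=\sigma(P_0,\dots,P_{k-1}).
\end{equation}

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item In local orthonormal frames, $x\mapsto\mu_x$ is weakly continuous. The mean $\int P\,d\mu_x$ is positive definite for every $x$.
\item We have $\eta\le1/\ell$, and there are $s_0>0$ and $C_0\ge1$ such that $\int(1-\eta\ell\|Pv\|)^{-s_0}d\mu_x(P)\le C_0$ for all $x$ and all unit vectors $v\in\T_xM$.
\end{enumerate}
\end{assumption}

This assumption is in force unless stated otherwise.
Part (b) is automatic for $\eta<1/\ell$.
The two cases of \citet{MADS} fit in as follows.
\begin{enumerate}[(I)]
\item Let $P$ project onto a Haar-random subspace of dimension $r$, where $1\le r<N$; their case is $r=1$.
For a unit vector $v$, the variable $1-\|Pv\|^2$ has the distribution $\mathrm{Beta}(\frac{N-r}2,\frac r2)$.
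Hence (b) holds with $s_0=1/4$ even for $\eta=1/\ell$.
The vectors $Pb$ fill the sphere with diameter $[0,b]$, so this law does phase retrieval.
\item Let $P$ project onto $\xi_j(x)$ with probability $p_j(x)$, for finitely many continuous vector fields and weights, with $p_j=0$ where $\xi_j=0$.
Then (a) holds if the vectors $p_j\xi_j$ span every tangent space.
\end{enumerate}

The following notion describes how the algorithm can miss the negative curvature at a saddle.

\begin{definition}
Let $H$ be a symmetric operator and $\mu$ a law.
A \emph{trap} for $(H,\mu)$ is a pair of subspaces $(V,W)$ with $W\neq\{0\}$ such that
\[
PW\subseteq V\ \text{ for all }P\in\supp\mu,\qquad HV\subseteq W,\qquad \ip{v}{Hv}\ge0\ \text{ for all }v\in V.
\]
A critical point $z$ is \emph{trap-free} if $(\Hess f(z),\mu_z)$ has no trap.
\end{definition}

In a trap, gradients in $W$ produce steps in $V$, and to first order these steps keep the gradient in $W$.
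If there is no trap, then $H$ has a negative eigenvalue, since otherwise we could take both subspaces to be the whole space.
If $\mu$ does phase retrieval, the first condition forces $V$ to be the whole space.
Hence \emph{a strict saddle $z$ is trap-free whenever $\mu_z$ does phase retrieval}.

\subsection{Basic Properties}

From now on $x_0$ is not critical.
We write $\Pr_x$ and $\E_x$ when $x_0=x$, and we set
\[
G_k=G(x_k),\qquad a_k=\ip{\grad f(x_k)}{P_k\grad f(x_k)},\qquad Y_k=\ln(G_k/G_0).
\]
By Assumption~\ref{ass}(a), each compact set has a constant $\beta\in(0,1]$ such that
\begin{equation}\label{eq:beta}
\E[a_k\mid\cF_k]\ge\beta G_k^2\qquad\text{whenever $x_k$ lies in that set.}
\end{equation}

\begin{lemma}\label{lem:step}
Every step satisfies
\[
f(x_{k+1})\le f(x_k)-\tfrac\eta2a_k,\qquad \dist(x_k,x_{k+1})\le\eta\sqrt{a_k}\le\eta G_k,\qquad G_{k+1}\le2G_k .
\]
Almost surely no iterate is critical, and
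\begin{equation}\label{eq:moment}
\E\,(G_0/G_k)^{s_0}\le C_0^k,\qquad \E\,e^{s_0|Y_k|}\le C_0^k+2^{s_0k}.
\end{equation}
\end{lemma}

\begin{proof}
Since $P^2\preceq P\preceq I$, we have $\|P_k\grad f(x_k)\|^2\le a_k\le G_k^2$.
With \eqref{eq:taylor} this gives the first two inequalities.
The Lipschitz bound $|G_{k+1}-G_k|\le\eta\ell\|P_k\grad f(x_k)\|$ gives the third.
By Assumption~\ref{ass}(b) it also gives $\E[(G_k/G_{k+1})^{s_0}\mid\cF_k]\le C_0$ whenever $G_k>0$.
The remaining claims follow by induction.
\end{proof}

The next lemma adapts the usual finite-length argument \citep{AMA} to random projections.

\begin{lemma}\label{lem:KL}
Almost surely, every accumulation point $z$ of $(x_k)$ is critical, and if $f$ has the K\L{} property at $z$, then $x_k\to z$.
\end{lemma}

\begin{proof}
Fix a countable base of relatively compact open sets $O\subseteq M$.
Apply Lem.~\ref{lem:mart} to the bounded variables $\one_O(x_k)a_k$ and $\one_O(x_k)a_k/G_k$, and use \eqref{eq:beta}.
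Almost surely, for all $O$ in the base,
\begin{equation}\label{eq:sums}
\begin{aligned}
\textstyle\sum_k\one_O(x_k)a_k<\infty\ &\Longrightarrow\ \textstyle\sum_k\one_O(x_k)G_k^2<\infty,\\
\textstyle\sum_k\one_O(x_k)a_k/G_k<\infty\ &\Longrightarrow\ \textstyle\sum_k\one_O(x_k)G_k<\infty.
\end{aligned}
\end{equation}
Fix such a realization and an accumulation point $z$.
Then $\Delta_k:=f(x_k)-f(z)$ decreases to $0$, so $\sum_k a_k<\infty$.
The first implication, with $z\in O$, gives $G(z)=0$.

Now let the K\L{} inequality at $z$ hold on a base set $O\ni z$.
If $x_k\in O$ and $0\le\Delta_{k+1}\le\Delta_k<\delta$, concavity yields
\begin{equation}\label{eq:tele}
\varphi(\Delta_k)-\varphi(\Delta_{k+1})\ge\frac{\eta a_k}{2G_k}.
\end{equation}
(If $\Delta_k=0$, then $a_k=0$.)
The left side is non-negative for all large $k$ and telescopes, so \eqref{eq:sums} gives $\sum_k\one_O(x_k)G_k<\infty$.
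Choose $r$ with $B_{2r}(z)\subseteq O$, and then $m$ with $x_m\in B_r(z)$ and $\eta\sum_{k\ge m}\one_O(x_k)G_k<r$.
By induction the iterates stay in $O$ from time $m$ on.
Their path therefore has finite length, and it converges to $z$.
\end{proof}

\subsection{Escaping Saddle Points}

We first study a linear model.
Let $H$ be symmetric on $\R^N$ with $\|H\|\le\ell$.
Let $\mu$ be a law satisfying Assumption~\ref{ass}, with mean $B$, and suppose that $(H,\mu)$ has no trap.
For a unit vector $w$, run the algorithm with the constant law $\mu$ on
\[
q(v)=\ip wv+\tfrac12\ip v{Hv},\qquad v_0=0 .
\]
The gradients $w_k=w+Hv_k$ form the Markov chain
\begin{equation}\label{eq:linear}
w_{k+1}=(I-\eta HP_k)w_k,\qquad w_0=w,
\end{equation}
and Lem.~\ref{lem:step} applies with $G_k=\|w_k\|$.
We do not require $w$ to lie in the range of $H$, because near a degenerate saddle the gradient may point into $\ker H$.

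\begin{lemma}\label{lem:mean}
There are $h_0,\lambda>0$ such that $\E\|w_k\|\ge h_0(1+\eta\lambda)^{k-N}$ for all unit vectors $w$ and all $k\ge N$.
\end{lemma}

\begin{proof}
The operator $BH$ is self-adjoint for the scalar product $\ip{\cdot}{B^{-1}\cdot}$, and its quadratic form is $\ip v{Hv}$.
Its negative spectral subspace is thus non-zero and has a basis of unit vectors $e_j$ with $BHe_j=-\lambda_je_j$ and $\lambda_j>0$.
By \eqref{eq:linear},
\begin{equation}\label{eq:drift}
\E[\ip{e_j}{w_{k+1}}\mid\cF_k]=(1+\eta\lambda_j)\ip{e_j}{w_k}.
\end{equation}
We claim that the continuous function $h(w)=\max_j\max_{0\le m<N}\E|\ip{e_j}{w_m}|$ has no zero on the unit sphere.

Suppose that $h(w)=0$.
Let $W_m$ be the span of the images of $w$ under products of at most $m$ matrices $I-\eta HP$ with $P\in\supp\mu$.
These spaces increase strictly until they become invariant.
Hence $W:=W_{N-1}$ is invariant under each $HP$.
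By continuity of the products in their factors, $h(w)=0$ implies that every $e_j$ is orthogonal to $W$.

Let $V$ be the span of all $PW$ with $P\in\supp\mu$.
Then $HV\subseteq W$ and $BW\subseteq V$, so $V$ is invariant under $BH$.
Since $(V,W)$ is not a trap, $\ip v{Hv}<0$ for some $v\in V$.
Therefore $V$ contains an eigenvector $e$ of $BH$ with a negative eigenvalue, and $\ip e{He}<0$.
But $e$ lies in the span of the $e_j$ and $He\in W$, so $\ip e{He}=0$.
This contradiction proves the claim.

Put $h_0=\min h$ and $\lambda=\min_j\lambda_j$.
For $m\le k$, \eqref{eq:drift} and Jensen's inequality give $\E|\ip{e_j}{w_k}|\ge(1+\eta\lambda)^{k-m}\,\E|\ip{e_j}{w_m}|$, and the lemma follows.
\end{proof}

Growth of the mean could be caused by rare realizations.
We exclude this using the fact that $q$ never increases.

\begin{lemma}\label{lem:growth}
For every unit vector $w$ we have $\E\ln\|w_k\|\to\infty$.
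\end{lemma}

\begin{proof}
\emph{Step 1: a pathwise inequality.}
Put $S_k=\sum_{i<k}a_i$.
Lem.~\ref{lem:step} gives $q(v_k)\le-\eta S_k/2$ and $\|v_k\|\le\eta\sqrt{kS_k}$.
In particular,
\begin{equation}\label{eq:upper}
\|w_k\|\le1+\sqrt{kS_k}.
\end{equation}
Let $H^+\neq0$ be the pseudoinverse of $H$.
Since $\ip{v_k}{Hv_k}=\ip{w_k-w}{H^+(w_k-w)}$, we have
\[
\|H^+\|\big(\|w_k\|^2+1\big)\ge-\tfrac12\ip{v_k}{Hv_k}=\ip w{v_k}-q(v_k)\ge\tfrac\eta2S_k-\eta\sqrt{kS_k}\ge\eta\big(\tfrac14S_k-k\big).
\]
Hence there are $c\in(0,1]$ and $L\ge1$, independent of $w$ and $k$, such that
\begin{equation}\label{eq:lower}
S_k\ge L(k+1)\quad\Longrightarrow\quad\|w_k\|^2\ge cS_k .
\end{equation}

\emph{Step 2: reaching the threshold.}
Let $\beta$ be the least eigenvalue of $B$, and put $\kappa=c\beta/4$ and $\Lambda=2L/\kappa$.
By Lem.~\ref{lem:mean} there is $m$, independent of $w$, with $\E\|w_m\|\ge2+\sqrt\Lambda\,(m+1)$.
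Always $\|w_m\|\le2^m$.
If $S_m<\Lambda(m+1)$, then \eqref{eq:upper} gives $\|w_m\|\le1+\sqrt\Lambda\,(m+1)$.
It follows that
\[
\Pr\big(S_m\ge\Lambda(m+1)\big)\ge2^{-m}.
\]

\emph{Step 3: growth beyond the threshold.}
The variables $b_i=a_i/\|w_i\|^2\in[0,1]$ have conditional mean at least $\beta$.
By Lem.~\ref{lem:mart}, with probability at least $1/2$ given $\cF_m$,
\[
\sum_{i=m}^{k-1}b_i\ge\tfrac\beta2(k-m)-1\qquad\text{for all }k\ge m.
\]
Suppose that this holds and that $S_m\ge\Lambda(m+1)$.
We show by induction that $S_k\ge L(k+1)$ for all $k\ge m$.
If this is known for $m\le i<k$, then \eqref{eq:lower} gives $S_{i+1}\ge(1+cb_i)S_i\ge e^{cb_i/2}S_i$ for these $i$.
Therefore
\[
S_k\ge\tfrac12e^{\kappa(k-m)}S_m\ge\tfrac12\kappa(k-m+1)\,\Lambda(m+1)\ge L(k+1),
\]
which completes the induction.
By the first of these inequalities and \eqref{eq:lower}, the event
\[
\mathcal E=\big\{\liminf\nolimits_k k^{-1}\ln\|w_k\|\ge\kappa/2\big\}
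\]
has probability at least $2^{-m-1}$ for every $w$.

\emph{Step 4: conclusion.}
The event $\mathcal E$ is invariant under time shifts and under scaling, and almost surely no $w_k$ vanishes.
The Markov property gives $\Pr(\mathcal E\mid\cF_k)\ge2^{-m-1}$ for all $k$, so $\Pr(\mathcal E)=1$ by L\'evy's zero--one law.
By \eqref{eq:moment} for a single step, the increments of $\ln\|w_k\|$ have uniformly bounded second moments.
Thus $k^{-1}\ln\|w_k\|$ is bounded in $L^2$ and hence uniformly integrable.
Fatou's lemma now gives $\liminf_k k^{-1}\E\ln\|w_k\|\ge\kappa/2$.
\end{proof}

We return to the manifold.
Write $\cT\psi(x)=\E_x\psi(x_1)$ for the transition operator on the non-critical points.

\begin{lemma}\label{lem:lyap}
Let $Z$ be a compact set of trap-free critical points.
There are an open set $\mathcal U\supseteq Z$, constants $s\in(0,s_0]$, $c>0$ and $\theta\in(0,1)$, and a Borel function $\Psi$ on the non-critical points of $M$ such that
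\[
c\,G^{-s}\le\Psi\le G^{-s},\qquad\text{and}\qquad\cT\Psi(x)\le\theta\Psi(x)\ \text{ for all non-critical }x\in\mathcal U.
\]
\end{lemma}

\begin{proof}
We claim that there are $\mathcal U$ and $n_0$ such that every non-critical $x\in\mathcal U$ satisfies $\E_xY_k\ge1$ for some $k=k(x)\in\{1,\dots,n_0\}$.

Otherwise there are non-critical points $y_n$ with $\dist(y_n,Z)\to0$ and $\E_{y_n}Y_k<1$ for all $k\le n$.
Pass to a subsequence with $y_n\to z\in Z$.
In a smooth orthonormal frame near $z$, the gradient becomes a $C^1$ map $F$ into $\R^N$.
We may assume that $F(y_n)/G(y_n)\to w$.
Apply Lem.~\ref{lem:growth} to $H=\Hess f(z)$ and $\mu=\mu_z$, and fix $k$ with $\E\ln\|w_k\|\ge2$.

Started at $y_n$, the first $k$ iterates stay within distance $\eta2^kG(y_n)\to0$ of $y_n$.
The map $(x,v)\mapsto F(\exp_xv)$ is $C^1$, and its $v$-derivative at $(z,0)$ is $H$.
Hence, uniformly over the realizations,
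\[
F(x_{i+1})=(I-\eta HP_i)F(x_i)+o(G(y_n))\qquad(0\le i<k).
\]
Moreover, $(P_0,\dots,P_{k-1})$ converges in distribution to $\mu_z^{\otimes k}$.
For products of continuous test functions this follows from Assumption~\ref{ass}(a) by successive conditioning, and such products span a dense space of test functions.
Consequently $G_k/G_0$ converges in distribution to the almost surely positive variable $\|w_k\|$.
The variables $Y_k$ are uniformly integrable by \eqref{eq:moment}, so $\E_{y_n}Y_k\to\E\ln\|w_k\|\ge2$.
This contradiction proves the claim.

Next, $e^{-sy}\le1-sy+\frac12s^2y^2e^{s|y|}$.
By \eqref{eq:moment} we can therefore choose $s\le\min(1,s_0/2)$ so small that
\[
\cT^{k(x)}G^{-s}(x)=G(x)^{-s}\,\E_xe^{-sY_{k(x)}}\le(1-\tfrac s2)\,G(x)^{-s}\qquad\text{for all non-critical }x\in\mathcal U.
\]
Put $\theta=(1-s/2)^{1/n_0}$ and
\[
\Psi=\min_{0\le k<n_0}\theta^{-k}\,\cT^kG^{-s}.
\]
The term $k=0$ and the bound $G_k\le2^kG_0$ give $2^{-sn_0}G^{-s}\le\Psi\le G^{-s}$.
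Also $\cT\Psi\le\theta\min_{1\le k\le n_0}\theta^{-k}\cT^kG^{-s}$.
On $\mathcal U$ this last minimum is at most $G^{-s}$, as the choice $k=k(x)$ shows.
It is therefore at most every term in the definition of $\Psi$.
\end{proof}

To exclude accumulation, we show that the gradient can reach a fixed size before the iterates drift away.

\begin{lemma}\label{lem:avoid}
Every trap-free critical point $z$ has a neighborhood that almost surely contains only finitely many iterates.
\end{lemma}

\begin{proof}
Apply Lem.~\ref{lem:lyap} with $Z=\{z\}$ and choose $r$ with $B_{2r}(z)\subseteq\mathcal U$.
For $\gamma>0$ let $\tau$ be the first exit time from $D_\gamma=B_{2r}(z)\cap\{G<\gamma\}$.
For non-critical $x\in D_\gamma$,
\[
c\gamma^{-s}\,{\Pr}_x(\tau>k)\le\E_x\big[\Psi(x_k)\one_{\{\tau>k\}}\big]\le\theta^kG(x)^{-s}.
\]
Bounding each probability also by $1$ and summing over $k$, we obtain
\[
\E_x\tau\le C\big(1+\log_2(\gamma/G(x))\big),
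\]
with $C$ independent of $x$ and $\gamma$.

For $j\ge0$, consider the times $k<\tau$ at which $2^{-j-1}\gamma\le G_k<2^{-j}\gamma$.
By the strong Markov property at the first of them, their expected number is at most $C(j+2)$.
Hence
\[
\E_x\dist(x_0,x_\tau)\le\eta\,\E_x\sum_{k<\tau}G_k\le C\eta\gamma\sum_{j\ge0}2^{-j}(j+2)=6C\eta\gamma .
\]
Fix $\gamma=r/(12C\eta)$ and let $D'=B_{2r}(z)\cap\{G\ge\gamma\}$.
By Markov's inequality, the chain visits $D'$ with probability at least $1/2$ from every non-critical point of $B_r(z)$.

Let $\mathcal E_n$ be the event that $D'$ is visited at some time $\ge n$.
On the event that $B_r(z)$ is visited infinitely often, $\Pr(\mathcal E_n\mid\cF_k)\ge1/2$ for infinitely many $k$.
By L\'evy's zero--one law, almost surely on that event all $\mathcal E_n$ occur.
Since $D'$ is relatively compact, there is then an accumulation point with $G\ge\gamma$.
By Lem.~\ref{lem:KL} this has probability zero.
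\end{proof}

\subsection{Almost Sure Convergence}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $f$ be an $\ell$-smooth $C^2$ function on a complete Riemannian manifold, and let Assumption~\ref{ass} hold.
Suppose that $\mu_z$ does phase retrieval at every strict saddle $z$ or, more generally, that every strict saddle is trap-free.
Then for every non-critical $x_0$ the following hold almost surely.
\begin{enumerate}[(i)]
\item Every accumulation point of the algorithm~\eqref{eq:alg} is second-order critical.
\item If an accumulation point has the K\L{} property, or is isolated among the second-order critical points, then the whole sequence converges to it.
\end{enumerate}
In particular, let $\{f\le f(x_0)\}$ be compact and let $f$ have the K\L{} property at its second-order critical points.
Then the algorithm converges almost surely to a single second-order critical point.
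The limit is a local minimum if every critical point is a local minimum or a strict saddle.
\end{theorem}

\begin{proof}
Since $M$ is second countable, countably many of the balls from Lem.~\ref{lem:avoid} cover all strict saddles.
Almost surely each of them is visited only finitely often.
Together with Lem.~\ref{lem:KL}, this proves (i) and the K\L{} case of (ii).

If $z$ is an accumulation point, then $\sum_ka_k<\infty$, so the step lengths tend to zero.
If the sequence does not converge to $z$, it therefore has an accumulation point at every sufficiently small distance from $z$.
By (i), $z$ is then not isolated among the second-order critical points.
This proves (ii).
Finally, the iterates stay in $\{f\le f(x_0)\}$, so compactness of this set provides an accumulation point.
\end{proof}

In Case (I) the hypotheses hold for every $\ell$-smooth $C^2$ function and every $\eta\le1/\ell$.
The last part of the theorem thus contains the Haar case of \citet[Thm.~3.17]{MADS}, and it applies to all real-analytic functions with compact sublevel sets as well.

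\subsection{Necessity of the Conditions}

Phase retrieval cannot be replaced by any weaker pointwise condition on the laws, even for Morse--Bott functions on compact manifolds.

\begin{theorem}\label{thm:converse}
Let $\mu$ be any law on $\R^N$ that does not do phase retrieval.
There are a flat torus, a real-analytic Morse--Bott function $f$ on it, and a non-critical point $x_0$ with the following properties.
All second-order critical points have the value $-2$.
For every step size, the algorithm with the constant law $\mu$ almost surely satisfies $f(x_k)\ge0$ for all $k$.
\end{theorem}

\begin{proof}
Take $a,b\ne0$ with $\ip b{Pa}=0$ for all $P\in\supp\mu$.
If $a$ and $b$ are parallel, then $Pa=0$ for all these $P$, and $b$ may be replaced by any vector.
We can thus assume that $a,b$ are independent and complete them to a basis.
Let $\Gamma$ be the lattice of vectors whose scalar products with the basis lie in $2\pi\mathbb Z$.
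On $\R^N/\Gamma$ put
\[
f(x)=\cos\ip bx-\cos\ip ax .
\]
This function is Morse--Bott, and its second-order critical points are given by $\cos\ip bx=-1$ and $\cos\ip ax=1$.
Choose $x_0$ with $\ip b{x_0}=0$ and $\ip a{x_0}=\pi/2$.
Wherever $\ip bx=0$, the gradient is a multiple of $a$, so the step is orthogonal to $b$.
Hence $\ip b{x_k}=0$ and $f(x_k)\ge0$ for all $k$.
\end{proof}

\begin{remark}\label{rmk:counter}
In $\R^3$, any three of the four directions $(1,0,\pm1)$, $(0,1,\pm1)$ span the space.
With equal weights they satisfy Assumption~3.1 of \citet{MADS}.
They lie in two planes, however, so Thm.~\ref{thm:converse} gives a counterexample to the discrete case of Thm.~3.17 of that paper.
\end{remark}

When the Hessian is prescribed, the absence of traps is likewise the exact condition.

\begin{proposition}\label{prop:trap}
Let $\mu$ be a law on $\R^N$ with positive definite mean $B$.
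Let $H$ have a negative eigenvalue, let $(V,W)$ be a trap for $(H,\mu)$, and let $\|H\|<\ell<1/\eta$.
There are an $\ell$-smooth real-analytic $f:\R^N\to\R$ with $\grad f(0)=0$ and $\Hess f(0)=H$, and non-critical initial points tending to $0$, for which the algorithm with the constant law $\mu$ converges to a strict saddle with probability tending to one.
\end{proposition}

\begin{proof}
Put $f(x)=\frac12\ip x{Hx}+\sin^4\ip wx$, where $w\in W\setminus\{0\}$ is so short that $f$ is $\ell$-smooth.
On $V$ we have $f\ge0$ and $\grad f\in W$, so the algorithm cannot leave $V$.
The points $y_t=tBw$ lie in $V$.
For small $t>0$ they are non-critical, because $\ip{\grad f(y_t)}{y_t}>0$.

Choose a ball $B_{2r}(0)$ on which the K\L{} inequality at $0$ holds and the Hessian has a negative eigenvalue.
Let $\tau$ be its exit time.
For small $t$, \eqref{eq:beta} and \eqref{eq:tele} give
\[
\E_{y_t}\sum_{k<\tau}\eta G_k\le\tfrac2\beta\,\varphi(f(y_t)),
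\]
which tends to $0$ with $t$.
So with probability tending to one the path has length less than $r$ and converges inside the ball.
By Lem.~\ref{lem:KL} its limit is almost surely critical, and hence a strict saddle.
\end{proof}

\begin{proposition}\label{prop:count}
Let $0\le m\le N-2$.
Let the support of $\mu$ consist of the projections onto $n$ directions spanning $\R^N$.
Consider symmetric matrices $H$ that have a negative eigenvalue and satisfy $\dim\ker H\le m$.
\begin{enumerate}[(i)]
\item If $n\ge N+m+1$ and the directions are in general position, then no such pair $(H,\mu)$ has a trap.
\item If $n\le N+m$, then some such pair $(H,\mu)$ has a trap.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Let $(V,W)$ be a trap.
Both $V$ and $W^\perp$ are proper subspaces.
Each direction $u$ lies in one of them, because $\ip uw u\in V$ for all $w\in W$.
In particular $V+W^\perp=\R^N$.
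If $v\in V\cap W^\perp$, then $HV\subseteq W$ shows that $Hv$ is orthogonal to $W^\perp$ and to $V$, so $Hv=0$.
General position now gives $n\le\dim V+\dim W^\perp\le N+m$.

(ii): Split the directions into two groups of at most $N-1$ elements, with spans $V_1$ and $V_2$.
Then $V_0=V_1\cap V_2$ has dimension at most $m$.
Write $V_i=V_0\oplus V_i'$, so that $\R^N=V_0\oplus V_1'\oplus V_2'$ with $V_1',V_2'\neq\{0\}$.
Take a quadratic form without cross terms between these summands that is zero on $V_0$, positive definite on $V_1'$ and negative definite on $V_2'$.
For its matrix $H$, the pair $(V_1,V_2^\perp)$ is a trap.
\end{proof}

\begin{remark}
Two further restrictions in Thm.~\ref{thm:main} are needed.
Write $t_1,\dots,t_N$ for flat coordinates.
\begin{enumerate}[(i)]
\item Assumption~\ref{ass}(b) cannot be replaced by $\eta\le1/\ell$.
For $f=\frac\ell2(t_1^2-t_2^2)$ and $\eta=1/\ell$, a step along the first axis moves every point of that axis onto the saddle.
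This has positive probability if the law has an atom at that direction.
\item Non-strict saddles can stop the algorithm.
For $f=\sin^3t_1$ on the standard torus we have $\ell=3$.
For any law and any $\eta\le1/3$, a step maps $t_1\in(0,\pi/2)$ into $(0,t_1]$.
So $f$ stays positive, while all local minima have the value $-1$.
\end{enumerate}
\end{remark}

\section{Quantitative Results in Arbitrary Dimension}\label{sec:rates}

\citet[Sec.~4]{MADS} estimate the time to pass a planar quadratic saddle by a diffusion approximation.
Lem.~\ref{lem:lyap} yields a tail bound for the time to leave any compact region whose critical points are all trap-free.

\begin{proposition}\label{prop:exit}
Let $D\subseteq M$ be compact, and let all critical points in $D$ be trap-free.
There are $C,s>0$ and $\vartheta\in(0,1)$ such that the first exit time $\tau_D$ satisfies
\[
{\Pr}_x(\tau_D>k)\le C\,G(x)^{-s}\vartheta^k\qquad\text{for all non-critical $x\in D$ and all }k\ge0 .
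\]
\end{proposition}

\begin{proof}
Apply Lem.~\ref{lem:lyap} to the set of critical points in $D$.
On the compact set $D\setminus\mathcal U$ we have $G\ge\gamma$ for some $\gamma>0$.
There, Lem.~\ref{lem:step}, Jensen's inequality and \eqref{eq:beta} give $\cT\Psi\le C_0\gamma^{-s}$ and $\cT f\le f-\eta\beta\gamma^2/2$.
Let $f_*$ be the minimum of $f$ over the points within distance $\eta\max_DG$ of $D$, and put
\[
\Phi=\Psi+\frac{2C_0\gamma^{-s}}{\eta\beta\gamma^2}\,(f-f_*).
\]
Then $\cT\Phi\le\Phi-\Psi$ on $D\setminus\mathcal U$, and $\cT\Phi\le\Phi-(1-\theta)\Psi$ at the non-critical points of $D\cap\mathcal U$.
On $D$ the function $f$ is bounded and $\Psi\ge\psi_0$ for some $\psi_0>0$.
Hence $\Phi$ is at most a constant multiple of $\Psi$ there, and $\cT\Phi\le\vartheta\Phi$ on $D$ for some $\vartheta\in(0,1)$.
Since $\Phi\ge0$ at all points reachable from $D$ in one step, induction gives
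$\psi_0\Pr_x(\tau_D>k)\le\E_x[\Phi(x_k)\one_{\{\tau_D>k\}}]\le\vartheta^k\Phi(x)$.
\end{proof}

Thus $\E_x\tau_D=O(\ln(1/G(x)))$ as $G(x)\to0$.
This order is optimal for leaving a fixed ball around a saddle, because $\dist(x_0,x_k)\le\eta2^kG(x_0)$.

\begin{theorem}\label{thm:rate}
In the setting of Thm.~\ref{thm:main}, let $K$ be a compact sublevel set of $f$.
Suppose that \eqref{eq:PL} holds at every second-order critical point in $K$, as it does for Morse--Bott functions.
There are $C,s,\alpha>0$ such that, from every non-critical $x_0\in K$, the algorithm converges almost surely to a local minimum $x_\infty$ and
\[
\E\,\dist(x_k,x_\infty)\le C\,G(x_0)^{-s}e^{-\alpha k}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Convergence follows from Thm.~\ref{thm:main}, and the limit is a local minimum by \eqref{eq:PL}.
The set $Z$ of second-order critical points in $K$ is compact, and by \eqref{eq:PL} the function $f$ is locally constant on it.
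So $Z$ splits into finitely many disjoint compact sets $Z_j$ on which $f$ equals a constant $c_j$.
By compactness there are $r,C_1>0$ such that the open $3r$-neighborhoods of the $Z_j$ are disjoint and, on the $j$-th of them,
\[
0\le\Delta:=f-c_j\le C_1G^2 .
\]
A zero of $\Delta$ in $K$ is a local minimum and hence belongs to $Z$.
So there is $\delta>0$ with $\Delta\ge\delta$ on the compact set $\{x\in K:r\le\dist(x,Z)\le2r\}$.
Put
\[
O=\{x\in K:\dist(x,Z)<r,\ \Delta(x)<\delta\}.
\]
A step from $x\in O$ has length at most $\eta G(x)\le\eta\ell r\le r$ and does not increase $\Delta$.
Hence the chain never leaves $O$.

Inside $O$, Lem.~\ref{lem:step} and \eqref{eq:beta} give $\cT\Delta\le\Delta-\frac{\eta\beta}2G^2\le\vartheta_1\Delta$ for some $\vartheta_1\in(0,1)$.
Moreover $\dist(x_k,x_{k+1})^2\le\eta^2a_k\le2\eta\Delta(x_k)$ there.
The set $D=K\setminus O$ is compact, and all its critical points are strict saddles.
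Conditioning at time $\lfloor k/2\rfloor$, we find
\[
\E\,\dist(x_k,x_{k+1})\le\eta\max_KG\cdot\Pr\big(\tau_D>\lfloor k/2\rfloor\big)+\sqrt{2\eta\delta}\;\vartheta_1^{k/4}.
\]
Now insert Prop.~\ref{prop:exit}, note that $G^{-s}$ is bounded below on $K$, and sum the geometric tails.
\end{proof}

\section{Application: Ground-State Optimization in Quantum Physics}\label{sec:quantum}

Let $A\neq0$ be a Hamiltonian and $\rho$ a density matrix on $\mathbb C^d$, $d\ge2$.
We minimize
\[
J(U)=\tr(AU\rho U^*)
\]
over $\mathrm{SU}(d)$ with the Hilbert--Schmidt metric.
Tangent vectors $\ii XU$ are identified with traceless Hermitian matrices $X$.
For i.i.d.\ directions $X_k$ of unit norm, the algorithm reads
\[
U_{k+1}=e^{-\ii\eta t_kX_k}U_k,\qquad t_k=\tfrac{d}{dt}J(e^{\ii tX_k}U_k)\big|_{t=0}.
\]
The gradient has norm $\|[A,U\rho U^*]\|_{\mathrm{HS}}$.
The second derivative along $X$ is $-\tr(A[X,[X,U\rho U^*]])$, so $J$ is $\ell$-smooth with $\ell=4\|A\|$.
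We use the known facts that $J$ is Morse--Bott and that all its local minima are global; see \citet[Sec.~1]{DKV} and \citet[Prop.~5.1]{MADS}.

A \emph{unitary $t$-design} is a distribution on $\mathrm U(d)$ that reproduces the Haar mean of every polynomial homogeneous of degree $t$ both in the entries and in their conjugates.
\citet[Cor.~5.7]{MADS} deduce from their main theorem that conjugating a fixed direction by a $2$-design gives convergence to a global minimum.
For prescribed non-critical initial points this can fail even for $3$-designs.
The obstruction is a symmetry, of the kind observed for adaptive eigensolvers by \citet{Shk}.

\begin{proposition}\label{prop:pauli}
On $n\ge2$ qubits let $A=\sigma^z_1+\sigma^z_2$, let $\rho$ be the pure state $\psi=|0\rangle|{+}\rangle|0\cdots0\rangle$, and let $U_0=I$.
Suppose that each $P_k$ projects onto the span of some set of Pauli strings.
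Then $U_0$ is not critical and $J(U_k)\ge0$ for all $k$, whereas $\min J=-2$.
\end{proposition}

\begin{proof}
The vector $\psi$ is not an eigenvector of $A$, so $U_0$ is not critical.
Suppose that $U_k\psi$ lies in the $+1$-eigenspace of $\sigma_1^z$, as it does for $k=0$.
Then the gradient $\ii[U_k\rho U_k^*,A]$ commutes with $\sigma^z_1$.
Its Pauli expansion therefore contains only strings that commute with $\sigma_1^z$, and the same is true after the projection.
Hence $U_{k+1}\psi$ lies in the same eigenspace, on which $A\succeq0$.
\end{proof}

The Clifford group is a $3$-design \citep{Webb,Zhu} and maps Pauli strings to Pauli strings up to sign.
So Prop.~\ref{prop:pauli} covers this design applied to a Pauli direction.
The next result gives three ways to obtain convergence.

\begin{theorem}\label{thm:quantum}
Let $\eta<1/(4\|A\|)$, and suppose that one of the following holds.
\begin{enumerate}[(a)]
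\item $X_k=R_kX_*R_k^*$, where $X_*$ is any fixed unit direction and $R_k$ is drawn from a unitary $4$-design.
\item $d=2^n$, and $X_k$ is the normalized sum of two independent, uniformly random non-identity Pauli strings.
\item The distribution of $X_k$ has finite support spanning the traceless Hermitian matrices, $\rho$ is pure, and $A$ lies outside a Lebesgue null set that depends only on this support.
\end{enumerate}
Then from every non-critical $U_0$ the algorithm converges almost surely to a global minimum $U_\infty$ of $J$, and
\[
\E\,\dist(U_k,U_\infty)\le C\,\|[A,U_0\rho U_0^*]\|_{\mathrm{HS}}^{-s}\,e^{-\alpha k}
\]
with constants $C,s,\alpha>0$ independent of $U_0$ and $k$.
\end{theorem}

\begin{proof}
By Thm.~\ref{thm:rate} it suffices to verify phase retrieval in (a) and (b), and the absence of traps in (c).

(a): Let $a,b$ be non-zero traceless Hermitian matrices.
The conjugates of $X_*$ span all traceless Hermitian matrices, because the adjoint representation is irreducible.
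Hence $\tr(aRX_*R^*)$ and $\tr(bRX_*R^*)$ are non-zero real-analytic functions of $R$ on the connected group $\mathrm U(d)$.
The square of their product thus has positive Haar mean.
It is a polynomial of bidegree $(4,4)$, so it has the same mean under the design.

(b): In the normalized Pauli basis $(e_i)$, the directions include all $e_i$ and all $e_i+e_j$.
If $\ip au\ip bu=0$ for all of these $u$, then $a_ib_j+a_jb_i=0$ for all $i,j$.
If some $a_i$ is non-zero, this gives first $b_i=0$ and then $b=0$.

(c): We may assume that $A$ has simple eigenvalues $E_i$, with orthonormal eigenvectors $\psi_i$.
At a critical point, $U\rho U^*$ projects onto some $\psi_j$.
With $X_{ij}=\ip{\psi_i}{X\psi_j}$, the Hessian there is
\begin{equation}\label{eq:hess}
\Hess J(X,X')=2\sum_{i\ne j}(E_i-E_j)\operatorname{Re}\big(\overline{X_{ij}}X'_{ij}\big).
\end{equation}
Let $(V,W)$ be a trap at a strict saddle.
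As in the proof of Prop.~\ref{prop:count}, the support lies in the union of the proper subspaces $V$ and $W^\perp$.
Since it spans, it meets both, and $\Hess J(X,X')=0$ for $X\in W^\perp$ and $X'\in V$.
It thus suffices to show, for each of the finitely many triples $(X,X',j)$, that \eqref{eq:hess} is non-zero for almost every $A$.

Fix $i\neq j$.
Since $X$ and $X'$ are not scalar, analyticity shows that $X_{ij}X'_{ij}\ne0$ for almost every orthonormal basis.
Fix one such basis.
The compressions of $X,X'$ to the span of $\psi_i,\psi_j$ then have non-zero Bloch vectors $h,h'\in\R^3$.
If we rotate the basis of this plane to the Bloch axis $\nu$, then
$\operatorname{Re}(\overline{X_{ij}}X'_{ij})=h\cdot h'-(h\cdot\nu)(h'\cdot\nu)$, which is not constant in the unit vector $\nu$.
By analyticity, $\operatorname{Re}(\overline{X_{ij}}X'_{ij})\ne0$ for almost every basis.
For each such basis, \eqref{eq:hess} is a non-zero linear function of the eigenvalues, so it vanishes only on a null set.
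The claim follows, because in the coordinates (eigenbasis, eigenvalues) the Lebesgue measure has a density with respect to Haar times Lebesgue measure.
\end{proof}

\begin{remark}
A step in (b) costs at most three Pauli rotations.
If the strings $Q,Q'$ commute, then $e^{\ii t(Q+Q')}=e^{\ii tQ}e^{\ii tQ'}$.
If they anticommute, then $Q+Q'=\sqrt2\,RQR^*$ with the Pauli rotation $R=e^{\pi Q'Q/8}$.
\end{remark}

\section{Conclusion, Discussion, and Outlook}

Randomly projected gradient descent avoids strict saddles from every non-critical point, whatever the shape of the critical set, provided the projections do phase retrieval (Thm.~\ref{thm:main}).
No weaker pointwise condition on the projections has this property (Thm.~\ref{thm:converse}).
Further hypotheses on the cost function enter only to obtain a single limit and a rate (Thm.~\ref{thm:rate}).
For ground-state preparation, four is the least order of a unitary design that guarantees success for all Hamiltonians, fixed directions $X_*$ and non-critical initial points.

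Two questions remain open here.
First, our constants come from compactness arguments.
We do not control their dependence on the dimension, so the results do not remove barren plateaux.
Second, the converse results concern constant laws on flat spaces.
When the directions vary from point to point, their Lie brackets might let the algorithm leave a trap at higher order.
A criterion for a given family of vector fields would have to account for this.

\appendix
\section{A Technical Result}

The following standard estimate is a form of L\'evy's extension of the Borel--Cantelli lemma.

\begin{lemma}\label{lem:mart}
Let $(\cF_k)$ be a filtration, let $\zeta_k\in[0,1]$ be $\cF_{k+1}$-measurable, and put $\bar\zeta_k=\E[\zeta_k\mid\cF_k]$.
For $t>0$, with probability at least $1-e^{-t}$ given $\cF_0$,
\[
\sum_{i<k}\zeta_i\ge\frac12\sum_{i<k}\bar\zeta_i-t\qquad\text{for all }k .
\]
In particular, almost surely $\sum_k\zeta_k<\infty$ implies $\sum_k\bar\zeta_k<\infty$.
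\end{lemma}

\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E[e^{-\zeta_k}\mid\cF_k]\le e^{-\bar\zeta_k/2}$.
Hence $\exp\sum_{i<k}(\bar\zeta_i/2-\zeta_i)$ is a non-negative supermartingale starting at $1$.
The maximal inequality gives the first claim, and letting $t\to\infty$ gives the second.
\end{proof}

\end{document}
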